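# A Square-Root Law for Self-Organizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In the flow games of Hegde, Massoulié and Viennot, each user follows at most $\Delta$ sources and relays only the subjects that interest her. Suppose that interests are balls in a doubling metric, subject to their regularity assumptions. They prove that a logarithmic budget $\Delta$ makes every equilibrium optimal, provided users obey two extra rules, expertise filtering and nearest-subject priority. We ask how much of this guarantee is due to the geometry.

Without the rules, the budget needed is of order $\sqrt N$, where $N$ bounds the size of an interest set. Under the same geometric assumptions, a budget $\Delta\ge C\sqrt N$ gives price of anarchy $1+O(N/\Delta^2)$. Conversely, for large $N$ and $\log N\le\Delta\le\sqrt N/12$, selfish dynamics can end in an equilibrium where only $O((\Delta\log N/\log\Delta)^2)$ of the $N$ subjects reach anybody. This happens on the real line with nearly equal radii of interest, and in the Euclidean plane with equal radii.

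Neither rule alone restores the logarithmic guarantee. In doubling metrics, securing half of her subjects for every user can take a budget of order $\sqrt N$ under expertise filtering alone, and of order $N$ under nearest-subject priority alone.

## 1 Introduction

A user of a social network can read only a few contacts, and relies on them to gather and sort the news. Flow games [1] model this situation. Users choose whom to follow within a budget of attention, and pass on what they find interesting. With identical interests, selfish choices produce nearly optimal networks. With arbitrary interests they may not.

Between these extremes lies the main positive result of [1]. If interests are balls in a space of low dimension, a logarithmic budget suffices for selfish users to obtain everything they want. That theorem changes the game in three ways at once. It introduces a geometry, it makes users discard news from less expert sources, and it makes them prefer one nearby subject to any number of remote ones.

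A platform cannot count on the last two changes. This raises the question studied here: *if interests are low-dimensional, but users relay and value news as in the original game, how much attention does self-organization need?*

The obstacle is gatekeeping. When a subject reaches the rest of the network through one user, she cannot get it back from anybody downstream, so she keeps the link that brings it. A user with $\Delta$ such links has no attention left for anything new. We show that even on a line, all users interested in most of the subjects can be tied up in this way.

### 1.1 Our results

We call a game *regular* if it satisfies the four geometric assumptions of [1], recalled in Section 2. Fix their constants, let interest sets have size at most $N$, and let radii be polynomial in $N$ in units of the covering radius. The table gives the budget needed for every user of a regular game to hold at least half of her subjects in every equilibrium, when all subjects have the same value.

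| Rules in force | Budget | Source |
|---|---|---|
| Both | $O(\log N)$ | [1] |
| Neither | $\Theta(\sqrt N)$ | Theorems 1 and 2 |
| Expertise filtering only | $\Theta(\sqrt N)$ | Theorem 1, Proposition 5 |
| Nearest-subject priority only | $\Theta(N)$ | Claim 1 |

The upper bound owes little to geometry. In any flow game with $p$ subjects and budgets $\Delta\ge2\sqrt p$, all but $2p/\Delta$ users get everything they want at equilibrium (Proposition 1). Regularity lets us apply this locally and extend the guarantee to every user (Theorem 1).

Our main result is that low dimension does not improve the square root. For $N^{1/3}\le\Delta\le\sqrt N/12$ and large $N$, there are regular games on the line with an equilibrium in which only $O(\Delta^2)$ of the $N$ subjects circulate (Theorem 2). No equilibrium of these games does worse by more than a constant factor. In the same range, the price of anarchy is $\Omega(N/\Delta^2)$ in two settings:

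- on the line, with nearly equal radii and a two-step value function;
- in the plane, with equal radii and unit values (Proposition 3).

These constructions use many auxiliary users who are satisfied. In a doubling metric, the threshold $\sqrt N$ persists with evenly spread users, none of whom is satisfied (Proposition 4). We also note that a game with arbitrary values may have no equilibrium (Proposition 2), which answers a question left open in [1].

### 1.2 Related work

The closest work is [1]. Its example with unbounded price of anarchy has unstructured interests, and its efficiency theorem for metric games assumes both rules. We know of no earlier bound on the price of anarchy of metric flow games without them.

One-way flow games go back to Bala and Goyal [2], and bounded budgets were studied by Laoutaris et al. [3]. Neither model filters by subject. Topic-connected overlays [4] do filter by subject, but are designed centrally.

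Expertise filtering is greedy routing run backwards. Games for greedy routing are studied in [5, 6], where the directed reachability game has price of anarchy 1 [6]. The square root also appears in the average degree of navigable graphs for arbitrary distances [7, 8]. There, bounded Euclidean dimension reduces the degree to a constant, in contrast with Theorem 2.

We borrow two combinatorial ideas. The count in Lemma 2 is Dushnik's count for suitable sets of permutations [9] (see [10, Proposition 6]), and is close to the clique argument of [8, Claim 3.4]. The polynomials in Section 4.2 form the superimposed code of Kautz and Singleton [11]. Polynomials were used for related ordering problems by Kierstead [12] and by Bodwin, Hoppenworth and Trabelsi [13]. What is new is the construction that turns such a code into an equilibrium with interval interests.

### 1.3 Organization of the paper

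Section 2 recalls the model. Section 3 treats arbitrary interests. Section 4 proves the upper and lower bounds for structured interests. Section 5 considers each rule separately, and Section 6 lists open questions.

## 2 Model

A *flow game* has $n$ users and a set $P$ of $p$ subjects, each identified with its producer. User $u$ has an interest set $S_u\subseteq P$, a positive value for each subject in it, and a budget $\Delta_u$. She follows at most $\Delta_u$ nodes, which may be users or producers. Links point from the followed node to the follower.

A producer *holds* its subject. A user $u$ holds $s$ if some directed path leads from $s$ to $u$ and all users on it, including $u$, are interested in $s$. Her utility $U_u$ is the total value of what she holds, and $U_u^*$ is the total value of $S_u$. She is *satisfied* if she holds all of $S_u$. A subject *circulates* if some user holds it.

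A *selfish move* is a change of links by one user that strictly increases her utility. An *equilibrium* admits no such move. The *welfare* is $\sum_uU_u$. The *price of anarchy* is the optimal welfare divided by the least welfare of an equilibrium.

In a *metric* flow game, the subjects and the centers $s_u$ of the users lie in a metric space, and $S_u=P\cap B(s_u,R_u)$ for a closed ball. The value of $s\in S_u$ is $f(d(s_u,s))$, where $f$ is positive and non-increasing. We speak of *unit values* when $f=1$. The game is *regular*, with parameters $\gamma,\delta$ and $r>0$, if the assumptions of [1] hold:

1. *Doubling.* Each ball is covered by $\gamma$ balls of half its radius.
2. *Covering.* Each subject $s$ has a user $g(s)$ with $d(s_{g(s)},s)\le r\le R_{g(s)}$. We call her the *guardian* of $s$.
3. *Sparsity.* Each ball of radius $r$ has at most $\delta$ points.
4. *Smoothness.* If $d(s_u,s_v)<3R_u/2+r$, then $R_v\ge R_u/2+r$ and $R_u\ge R_v/2+r$. In particular $R_u\ge2r$.

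The two rules are not in force unless we say so.

- Under *expertise filtering*, a link from user $v$ to user $u$ carries $s$ only if $d(s_v,s)\le d(s_u,s)$.
- Under *nearest-subject priority*, a user maximizes the distance from her center to the nearest subject of $S_u$ that she misses.

Suppose a regular game has budgets $\Delta_u\ge\gamma\delta+\gamma^2\log(R_u/r)$, with logarithms in base 2. Then some configuration satisfies all users [1, Proposition 7]. Under both rules, every equilibrium does [1, Theorem 2].

We say that a node $v$ *offers* $s\in S_u$ to $u$ if $v$ holds $s$ in the network with $u$ deleted. Under expertise filtering, we also require that a link from $v$ to $u$ may carry $s$. Since paths can be taken simple, any strategy gives $u$ exactly the subjects offered by the nodes she follows. If $u$ misses $s$, deleting $u$ does not change who holds $s$.

## 3 Heterogeneous interests

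### 3.1 Unsatisfied users

We begin with a bound that needs no structure.

**Proposition 1.** *In any flow game with budgets at least $\Delta\ge2\sqrt p$, every equilibrium has at most $2p/\Delta$ unsatisfied users.*

We establish two lemmas, and the proposition follows from the second. Both concern an equilibrium with all budgets at least $\Delta$, and both hold with or without expertise filtering.

**Lemma 1.** *If $j$ nodes together offer all the subjects that $u$ misses, then $U_u^*\le(1+j/\Delta)U_u$.*

*Proof.* An unsatisfied user spends her whole budget, since otherwise she could follow a missing producer. Assign each subject she holds to a followed node that offers it. Some link is assigned value at most $U_u/\Delta$. Replacing this link is not a selfish move, so no node offers missing subjects of total value more than $U_u/\Delta$. Now sum over the $j$ nodes. ∎

**Lemma 2.** *Let $W$ be a set of unsatisfied users who hold $\ell$ distinct subjects in total. If $\ell\le\Delta^2/4$, then $|W|\le2\ell/\Delta$.*

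*Proof.* Take any $k$ users of $W$. Charge each subject $s$ held in this group to a member $z$ who holds it by a path with the fewest links. Under expertise filtering, first minimize $d(s_z,s)$ among the holders in the group, and then the number of links. The chosen path contains no other member, because that member would have been preferred to $z$. Hence $z$ offers $s$ to every other member who holds it.

Suppose a member $u$ is charged at most $\Delta-k$ subjects. She can follow the other $k-1$ members, the producers of her charged subjects, and one missing producer. She loses nothing and gains a subject, a contradiction. Therefore
$$\ell\ge k(\Delta-k+1).$$
For $k=\lceil\Delta/2\rceil$ the right side exceeds $\Delta^2/4$, so $|W|<\Delta/2$. Taking $k=|W|$ gives $\ell\ge|W|\Delta/2$. ∎

### 3.2 Existence of equilibria

Our upper bounds apply to every equilibrium. In regular games with the logarithmic budget of Section 2, an equilibrium exists because all users can be satisfied. In general there may be none.

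**Proposition 2.** *Some flow game with three users of budget 2, six subjects and values in $\{2,3\}$ has no equilibrium.*

*Proof.* Take indices modulo 3. User $u_i$ gives value 3 to subjects $x_i,y_i$ and value 2 to $x_{i-1},y_{i-1}$. Each subject interests two users, so a user offers only subjects whose producers she follows. Call $u_i$ *direct* if she follows $x_i$ and $y_i$. At equilibrium, $u_i$ has utility at least 6, and at least 7 if $u_{i-1}$ is direct.

Thus no $u_i$ follows both $x_{i-1}$ and $y_{i-1}$. Nor does she follow one of them, since her other link would be worth at most 3, or at most 4 if $u_{i-1}$ is direct. So $u_{i+1}$ offers nothing to $u_i$.

If $u_{i-1}$ is not direct, she offers value at most 2, and $u_i$ must be direct to reach 6. If $u_{i-1}$ is direct, then $u_i$ is not. This is impossible on a cycle of length three. ∎

## 4 Structured interest sets

### 4.1 A sufficient budget of attention

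**Theorem 1.** *Consider a regular game with interest sets of size at most $N$ and budgets at least $\Delta\ge2\gamma^{5/2}\sqrt N$. In every equilibrium, every user $u$ has*
$$U_u^*\le\Big(1+\frac{3\delta\gamma^5N}{\Delta^2}\Big)U_u .$$
*In particular, the price of anarchy is at most $1+3\delta\gamma^5N/\Delta^2$. Under expertise filtering, the bound on $U_u^*$ holds with $\gamma^3\log(R_u/r)/\Delta$ added inside the parentheses.*

*Proof.* For any user $v$ and any $s\in S_v$, we have $d(s_v,s_{g(s)})\le R_v+r$. Smoothness gives $R_v/2+r\le R_{g(s)}\le2R_v-2r$, and so
$$P\cap B(s,R_v/2)\subseteq S_{g(s)}\subseteq B(s_v,3R_v).\tag{1}$$

Let $u$ be unsatisfied. Then $N>\Delta$, or she could follow all her producers. Put $Y=\bigcup_{s\in S_u}S_{g(s)}$. By (1), $Y\subseteq B(s_u,4R_u)$, and this ball is covered by $\gamma^5$ balls of radius $R_u/8$.

Each $t\in Y$ interests a user of radius at least $R_u/2$. Applying (1) to that user shows that $B(t,R_u/4)$ contains at most $N$ subjects. Hence each covering ball that meets $Y$ contains at most $N$ subjects, and $|Y|\le\gamma^5N\le\Delta^2/4$.

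By Lemma 2, at most $2\gamma^5N/\Delta$ guardians of subjects of $S_u$ are unsatisfied. Each guards at most $\delta$ subjects. So all but $2\delta\gamma^5N/\Delta$ subjects of $S_u$ have a satisfied guardian. Call those subjects *good*. The others are offered by their producers.

Cover $B(s_u,R_u)$ by $\gamma^2$ balls of radius $R_u/4$. In each ball that has a good subject $s$, choose one. By (1), $g(s)$ holds all subjects of that ball. Lemma 1 now applies with
$$j\le\gamma^2+2\delta\gamma^5N/\Delta\le3\delta\gamma^5N/\Delta .$$

Under expertise filtering, we choose guardians scale by scale. There are at most $\log(R_u/r)$ radii $\rho=R_u/2^i>4r$ with $i\ge0$. For each, cover $B(s_u,\rho)$ by $\gamma^3$ balls of radius $\rho/8$, and choose a good subject $s$ in each ball that has one. A subject $t$ of that ball with $d(s_u,t)>\rho/2$ satisfies
$$d(s_{g(s)},t)\le r+\rho/4<\rho/2\le\min\big(d(s_u,t),R_{g(s)}\big).$$
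So $g(s)$ offers $t$ to $u$ if $u$ misses it. The remaining good subjects lie in $B(s_u,4r)$, so there are at most $\gamma^2\delta$ of them, and we use their producers. This gives $j\le3\delta\gamma^5N/\Delta+\gamma^3\log(R_u/r)$. ∎

### 4.2 Price of anarchy on the line

For integers $N,\Delta\ge2$, put
$$b=1+\Big\lceil\frac{\log N}{\log\Delta}\Big\rceil,\qquad T=2b^2\Delta^2 .$$
Call $(N,\Delta)$ *admissible* if $b<\Delta$ and $4T\le N$. If $\Delta\ge N^{1/3}$, then $b\le4$ and $T\le32\Delta^2$. For large $N$, every $\Delta$ between $\log N$ and $\sqrt N/12$ is admissible.

**Theorem 2.** *Let $(N,\Delta)$ be admissible and $0<\varepsilon\le1$. There is a regular game on the real line with $N$ subjects, $O(NT)$ users, unit values and all budgets equal to $\Delta$. It has $\gamma=4$, $\delta=3$, $R_u/r=O(N/\varepsilon)$, and all radii within a factor $1+\varepsilon$ of each other. Moreover:*

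*(a) It has an equilibrium in which at most $2T$ subjects circulate. This equilibrium is reached from the empty network by selfish moves that each add one link.*

*(b) Its price of anarchy is $\Omega(N/(b\Delta)^3)$.*

*(c) If unit values are replaced by a suitable non-increasing $f$ with two values, its price of anarchy is at least $N/(4T)$.*

Part (a) is optimal up to a factor $O(b^2)$. Indeed, if at most $\Delta^2/4$ subjects circulate in an equilibrium of a regular game, Lemma 2 leaves at most $\Delta/2$ unsatisfied guardians. So at least $\min(\Delta^2/4,\,p-\delta\Delta/2)$ subjects always circulate.

Before proving the theorem, we describe a network that ties up $k$ links of each user in a given set. We call it a *trap*.

**The code.** Fix a prime $q$ with $b\Delta\le q\le2b\Delta$, and let $1\le k\le\Delta$. Take disjoint sets $X_1,\dots,X_k\subseteq\mathbb F_q$ of size $b$. The subjects of the trap form a set $L$, labelled by the pairs in the *blocks* $X_j\times\mathbb F_q$. Thus $|L|=bkq\le T$.

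The trap acts on at most $q^b$ users, called *keepers*, each interested in all of $L$. Give each keeper $u$ a different polynomial $\varphi_u$ over $\mathbb F_q$ of degree less than $b$. She *owns* the subjects
$$O_u=\{(x,\varphi_u(x)):x\in X_1\cup\dots\cup X_k\}.$$
She owns $b$ subjects in each block, and two keepers own at most $b-1$ subjects in common.

**The auxiliary users.** There are three kinds.

- For each keeper $u$ and each $s\in O_u$, there is a *gate* of two users $v_{u,s}$ and $w_{u,s}$. Their interest sets intersect exactly in $\{s\}$, and that of $w_{u,s}$ lies within $L$.
- For each keeper $u$ and each block $j$, there is a *feeder* $h_{u,j}$. Her interest set contains block $j$ and lies within $L$.
- For each $s\in L$, there is a *collector* $c_s$ with interest set $L$.

**The links.** For a subject $s$ of block $j$, list its owners in any order $z_1,\dots,z_t$. Create the *route*
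$$s\to h_{z_1,j}\to z_1\to v_{z_1,s}\to w_{z_1,s}\to h_{z_2,j}\to z_2\to\cdots\to w_{z_t,s}\to c_s .$$
If $s$ has no owner, its route is $s\to c_s$. Join the collectors in a directed ring. Finally, every feeder follows one collector, and so does every $w_{u,s}$ who is interested in more than one subject.

A keeper uses $k$ links, namely those from her feeders. A user $v_{u,s}$ uses one link. Every other auxiliary user needs at most $b+1\le\Delta$ links.

**Lemma 3.** *Suppose a configuration contains a trap. Suppose also that each link outside the trap has an endpoint that neither produces nor is interested in a subject of $L$. Then:*

*(i) Every user of the trap holds all subjects of $L$ that interest her.*

*(ii) A feeder of the trap offers a keeper $u$ at most $b$ subjects of $O_u$. Any other node offers her at most $b-1$.*

*(iii) The links of the trap can be inserted one at a time so that each gives its follower a new subject.*

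*Proof.* Only links of the trap carry subjects of $L$.

(i) Each subject travels along its route to a collector, and then around the ring. The feeders therefore hold their whole interest sets, so the keepers hold $L$. Each $v_{u,s}$ is served by $u$. Each $w_{u,s}$ is served by a collector, or by $v_{u,s}$ if $s$ is her only interest.

(ii) Consider the route of $s$ before it reaches $c_s$. The only links leaving it go from an owner $z$ to users $v_{z,s'}$ with $s'\ne s$. The only follower of $v_{z,s'}$ in the trap is $w_{z,s'}$, and these two are not both interested in $s$. So $s$ goes no further along such a branch.

Now let $s\in O_u$ and delete $u$. Then $s$ is held only by nodes before $u$ on its route, and possibly by users $v_{z,s'}$ for owners $z$ before $u$. This has the following consequences.

- A keeper $z$, or a user in one of her gates, offers subjects of $O_u$ only if $z\ne u$, and then only from $O_z\cap O_u$. That is at most $b-1$ subjects.
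- A feeder $h_{z,j}$ offers subjects of $O_u$ only from the $b$ that $z$ owns in block $j$.
- A producer offers at most one subject, and $1\le b-1$.
- Collectors and users outside the trap offer no subject of $O_u$.

(iii) Build the routes one after another, each in the direction of flow, skipping links already present. By the first paragraph of (ii), each new link brings the current subject to a user who lacked it. At this point $w_{u,s}$ and $c_s$ hold only $s$ from $L$, and each feeder holds only $b$ subjects.

Next insert the ring in cyclic order. Then insert the links from collectors to feeders, and last the links from collectors to the users $w_{u,s}$. Each of these also brings a new subject. ∎

On the line, a gate consists of an interval starting at $s$ and an interval ending at $s$. In our placement, the first also covers the subjects that we want to keep out of circulation, and its user would be tempted to follow their producers. We therefore catch these users in a second trap, located at the far end of their intervals.

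*Proof of Theorem 2.* We use a first trap with $k=\Delta$ and subject set $L_1$, and a second with $k=\Delta-1$ and subject set $L_2$. Let $m=N-|L_2|$ and $D=\lceil6/\varepsilon\rceil N$. Place the subjects at
$$L_1=\{1,\dots,|L_1|\},\qquad Z=\{|L_1|+1,\dots,m\},\qquad L_2=\{D+1,\dots,D+|L_2|\}.$$
Admissibility gives $m\ge3N/4$ and $|Z|\ge N/2$. The users have the following intervals of interest.

| User | First trap | Second trap |
|---|---|---|
| keepers | $[i-D/2,\ i+D/2]$ for $1\le i\le m$ | the users $v_{u,s}$ of the first trap |
| $v_{u,s}$ | $[s,\ D+\lvert L_2\rvert]$ | $[s,\ s+D]$ |
| $w_{u,s}$ | $[s-D,\ s]$ | $[m+1,\ s]$ |
| feeders | $[\lvert L_1\rvert-D,\ \lvert L_1\rvert]$ | $[D+1,\ 2D+1]$ |
| $c_s$ | $[\lvert L_1\rvert-D,\ \lvert L_1\rvert]$ | $[s-D/2,\ s+D/2]$ |

The first keepers have interest set $L_1\cup Z$. The second keepers are interested in $Z\cup L_2$ and a non-empty part of $L_1$. Every other user has all her interests within the subject set of her own trap. The requirements on gates, feeders and collectors can be read from the table.

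The second trap has $n_2=b\Delta m$ keepers. As $n_2\le qN\le q\Delta^{b-1}\le q^b$, there are enough polynomials for both traps. The total number of users is $n=O(b\Delta n_2)=O(NT)$. Each second keeper uses one link in the first trap and $\Delta-1$ in the second, so all budgets are respected.

*Regularity.* All centers are multiples of $1/2$, and we take these multiples as the space, with $r=1/2$. Then $\gamma=4$ and $\delta=3$ are valid. Each subject is the center of a first keeper or of a collector of the second trap. All intervals have length between $D-N$ and $D+N$. Since $D\ge6N/\varepsilon\ge 6N$, this gives both smoothness and the ratio $1+\varepsilon$.

*Stability.* Take the union of the two traps as the configuration. No link joins two second keepers, and they are the only users interested in both $L_1$ and $L_2$. Lemma 3 therefore applies to both traps. No user holds a subject of $Z$. Every user holds all her subjects outside $Z$, so only keepers are unsatisfied.

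A keeper can gain subjects only by following producers in $Z$. Suppose she follows $i\ge1$ of them. This gains $i$ subjects and leaves at most $\Delta-i$ other links.

A first keeper owns $b\Delta$ subjects. By Lemma 3(ii) she retains at most $b(\Delta-i)$ of them, so she loses at least $bi\ge i$.

A second keeper owns $b(\Delta-1)$ subjects of $L_2$. There are two cases.

- All her other links come from feeders of the second trap. Then she loses at least $b(i-1)$ subjects that she owns. She also loses all her subjects in $L_1$, of which there is at least one.
- One of her other links comes from a different node. That node offers at most $b-1$ subjects that she owns, so she loses at least $b(i-1)+1$ of them.

In both cases she loses at least $b(i-1)+1\ge i$ subjects. The configuration is thus an equilibrium, and only $L_1\cup L_2$ circulates. Applying Lemma 3(iii) to each trap in turn completes (a).

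*Welfare.* For comparison, let the first keepers form a ring, each also following the producer at her center. Let every second keeper follow one of them. All keepers then hold $Z$, so the optimal welfare is at least $n_2N/2$. The equilibrium has welfare at most $2Tn=O(Tb\Delta n_2)$, which proves (b).

For (c), let $f=1$ on $[0,N]$ and $f=1/n$ beyond. The first keepers and the collectors of the second trap give value 1 to all their subjects. The subjects of any other user lie within $N$ of an endpoint of her interval. They are at distance at least $(D-N)/2-N>N$ from her center, so all have value $1/n$.

Each user thus values her subjects equally, and the same configuration is an equilibrium. There are $N$ users with value 1, and each holds at most $T$ subjects. The welfare is therefore at most $NT+2T\le2NT$. The ring of first keepers achieves $m^2\ge N^2/2$, which proves (c). ∎

### 4.3 Price of anarchy in the plane

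In the plane, a ball can isolate one subject. A single trap then suffices, and neither radii nor values need to vary.

**Proposition 3.** *For admissible $(N,\Delta)$, there is a regular game in the Euclidean plane with $N$ subjects, unit values, equal radii and all budgets equal to $\Delta$, whose price of anarchy is at least $N/(4T)$. It has $\gamma=25$, $\delta=4$ and $R_u/r=O(N)$. Selfish dynamics can lead from the empty network to an equilibrium in which at most $T$ subjects circulate.*

*Proof.* Space the subjects evenly on the unit circle, and give every user radius 2. Move the center of such a disk along a ray, from distance 1 to distance 3 from the origin. Its intersection with the circle is an arc that shrinks continuously from the whole circle to a point. So every run of consecutive subjects is a possible interest set.

Center one keeper at each subject. These $N$ keepers are interested in everything. Build a trap with $k=\Delta$, taking $L$ and each of its blocks to be a run. Both users of a gate for $s$ have interest set $\{s\}$, each feeder has her block, and each collector has $L$. Users with the same interest set share a center.

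Let the space consist of the centers, and let $r$ be a third of the distance between consecutive subjects. Distinct centers of the same kind (keeper, gate, feeder or collector) are at least $3r$ apart. Hence $\delta=4$ is valid. The usual packing bound gives $\gamma=25$, and covering and smoothness are immediate.

All auxiliary users are satisfied. The keepers are stable by the argument for first keepers in Theorem 2, and Lemma 3(iii) gives the dynamics. Keepers, gates, feeders and collectors contribute respectively $N|L|$, $2Nb\Delta$, $N|L|$ and $|L|^2$ to the welfare. The sum is at most $4NT$. A ring of keepers, each following the producer at her center, achieves $N^2$. ∎

### 4.4 Evenly spread interests

The previous games have uneven density and many satisfied users. In doubling metrics, neither feature is needed for the threshold $\sqrt N$.

For a prime $q$, take two copies of $\{1,\dots,2q^2\}$, each with its usual distance. Put a subject at every even point and a user at every odd point. All users have radius $R=4q^2$. Distances between the copies are chosen freely in $\{R,R+1\}$, which always gives a metric.

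A user is thus interested in the $q^2$ *home* subjects of her copy, and in any set of *foreign* subjects that we prescribe. The game is regular with $\gamma=4$, $r=1$ and $\delta=3$. It also has the bounded growth considered in [1, Section 6]: doubling a radius multiplies the size of a ball by at most 4.

In each copy, label the users by the points of $\mathbb F_q^2$ and the subjects by its non-vertical lines. We call this the *two-copy space*.

**Proposition 4.** *For $2\le\Delta\le q/2$, there is a game on the two-copy space with unit values, all budgets equal to $\Delta$ and interest sets of size between $q^2$ and $q^2+\Delta$, with the following equilibrium. No user is satisfied, and each holds at most $2q\Delta$ subjects. The price of anarchy is at least $q/(2\Delta)$.*

*Proof.* The construction is the same in both copies. Call a line *active* if its slope is in $\{1,\dots,\Delta\}$.

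A user $(x,y)$ with $1\le x\le q-1$ is a *relay*. Her foreign subjects are the active lines through her point, except that slope $\Delta$ is omitted when $x=1$. For each foreign subject, she follows the relay of her copy in column $x-1$ who is interested in it. If there is none, she follows its producer. A relay with $x=1$ spends her last link on a user of column 0 in her copy.

The users $(0,y)$ are *collectors* and have no foreign subjects. Those of one copy form a ring. Collector $(0,y)$ also follows relay $(q-1,y)$ of the other copy, and $\Delta-2$ producers of inactive home subjects reserved for her. In this way she *imports* $2\Delta-2$ home subjects.

Every user holds her foreign subjects and the $\Lambda=q(2\Delta-2)<q^2$ imported home subjects. The other home subjects do not circulate, and we call them *dead*. An active line passes through its relays in order of column, and enters its home copy only from the last one.

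Delete a relay $u$. Her foreign subjects are then held only by their producers and by earlier relays on the same lines. Two points lie on one line at most, so every node offers her at most one subject that is foreign or dead.

If $x\ge2$, she already holds $\Delta$ such subjects and all imported home subjects, so she is stable. If $x=1$, only producers offer such subjects. Obtaining $\Delta$ of them would cost her all $\Lambda$ imported home subjects, so she is stable too.

Now consider a collector, whose utility is $\Lambda\ge\Delta^2$. If she follows no user of her copy, each link brings at most $\Delta$ subjects, so she cannot gain. Otherwise she has at most $\Delta-1$ links for her own imports and for dead subjects, since no user of her copy offers these. Her $\Delta$ active lines take at least one link, and each inactive or dead subject takes a link of its own. She gets at most $2\Delta-2$ such subjects, so again she cannot gain.

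Each user holds at most $\Lambda+\Delta\le2q\Delta$ subjects. A ring in each copy, with one producer per user, gives everybody $q^2$. ∎

## 5 One rule at a time

Expertise filtering breaks the equilibria above, because it stops news from returning to more expert users. It does not lower the threshold of Theorem 1.

**Proposition 5.** *Let $3\le\Delta\le q$. Under expertise filtering alone, there is a game on the two-copy space with unit values, all budgets equal to $\Delta$ and interest sets of size $q^2+q$, with an equilibrium in which every user holds $\Delta$ subjects. The price of anarchy is at least $q^2/\Delta$.*

*Proof.* Let the foreign subjects of a user be the $q$ non-vertical lines through her point. Let her follow $\Delta$ of their producers.

Another user of her copy offers her at most one subject, the line through both points. A user of the other copy holds only home subjects of our user, and is farther from them, so the filter blocks them. Every link brings at most one subject, and the configuration is an equilibrium.

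For comparison, let the user at position $2i-1$ follow the producer at $2i$ and the neighbouring users at $2i-3$ and $2i+1$, where they exist. Each subject spreads outwards through its copy, as the filter allows. Everybody then holds $q^2$ subjects. ∎

Nearest-subject priority alone cannot protect an individual user with any sublinear budget, even when all interests coincide.

**Claim 1.** *Let $3\le\Delta<N$. Under nearest-subject priority alone, there is a regular game on the line with budgets $\Delta$, and an equilibrium in which some user holds only $\Delta$ of her $N$ subjects.*

*Proof.* Put a subject and a user of radius $N$ at each of $1,\dots,N$. The user $u$ at 1 follows the producers $1,\dots,\Delta$. The other users form a ring, and one of them follows $u$. The user at $i>\Delta$ also follows producer $i$.

All users but $u$ are satisfied. The subjects $1,\dots,\Delta$ are offered to $u$ only by their producers. She therefore cannot gain a subject without losing a nearer one. ∎

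A budget of $N$ trivially satisfies everybody at equilibrium. This completes the table of Section 1.1.

## 6 Concluding remarks

The logarithmic guarantee for structured interests depends on both behavioural rules. With the geometric assumptions alone, the worst-case budget is of order $\sqrt N$ already in dimension one. Up to a constant factor, this is the budget that satisfies all but $O(\sqrt N)$ users in a game on $N$ subjects with no structure at all.

Two questions remain on the line. With unit values, our bounds place the threshold for bounded price of anarchy between $N^{1/3}$ and $N^{1/2}$, although the threshold for the individual guarantee is $N^{1/2}$. Also, the second trap uses radii that differ slightly, and we do not know the threshold when they are exactly equal.

Our lower bounds concern worst-case equilibria, and the dynamics in Theorem 2 use improving moves in a chosen order. It would be interesting to know whether random best responses avoid traps, and whether selfish dynamics always converge once the budget exceeds the threshold of Theorem 1.
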